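# A Short Proof, and a Correction, of a Convergence Theorem for a Normed Eigenvector Stochastic Approximation Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of a preprint of Monnez and Skiredj concerns Oja's normed process, driven by bounded dependent matrices whose conditional bias is summable against the step sizes $a_n$. Its first assertion is almost sure convergence to an eigenvector of a symmetric matrix $B$. We derive it in full, under weaker assumptions, from one monotonicity identity. Its second assertion is that non-degenerate noise forces the limit to be the leading eigenvector. We show by a $2\times2$ example that this is false as stated, and give short proofs of two corrected forms. The first adds a smallness condition on the bias. A mean bias $o(\sqrt{a_n})$ suffices, while $O(\sqrt{a_n})$ does not. The second needs neither this condition nor non-degenerate noise, but assumes invertible updates and an independent initial vector whose law charges no hyperplane.

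**Keywords:** Eigenvectors, Martingales, Oja's Process, Principal Component Analysis, Stochastic Approximation.

## 1 Introduction

When data arrive as a stream, the leading eigenvector of an unknown matrix $B$ can be estimated from successive noisy versions $B_n$ of $B$, without storing them. The dynamics is repelled by the other eigenvectors, and one has to show that the estimate does not stay at one of them.

We first fix the notation. The space $\mathbb R^p$ carries the inner product $\langle x,y\rangle=x'Qy$, with $Q$ symmetric positive definite, and matrices carry the induced operator norm. Let $(T_n)$ be a filtration, $X_1$ a $T_1$-measurable unit vector and $B_n$ a $T_{n+1}$-measurable matrix. The normed process is

$$X_{n+1}=\frac{(I+a_nB_n)X_n}{\|(I+a_nB_n)X_n\|},$$

where the denominators are assumed nonzero. Put $U_n=\langle X_n,BX_n\rangle$ and $W_n=\langle X_n,B_nX_n\rangle$.

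Processes of this kind go back to Benzécri [1], Krasulina [2], and Oja and Karhunen [3]. Monnez and Skiredj [4, Theorem 1] consider a $Q$-symmetric $B$ with distinct eigenvalues $\lambda_1>\dots>\lambda_p$ and unit eigenvectors $V_j$. They take $X_1$ independent of $(B_n)$ and $\|B_n\|$ bounded by a constant, and suppose

$$E\sum_n a_n\|E[B_n|T_n]-B\|<\infty,\qquad \sum_n a_n=\infty,\qquad \sum_n a_n^2<\infty .$$

They make two assertions.

**(A)** Almost surely (a.s.), for some $j$, $U_n\to\lambda_j$, $X_n$ tends to $V_j$ or $-V_j$, and the series $\sum a_n(\lambda_j-U_n)$ and $\sum a_n(\lambda_j-W_n)$ converge.

**(B)** If $\liminf E[\langle B_nX_n,V_1\rangle^2|T_n]>0$ a.s. on $\{j>1\}$, then $j=1$ a.s.

Their proof studies $U_n$ as a perturbed submartingale, then decomposes each coordinate separately, and finally quotes a non-convergence lemma from Duflo [6]. Our comments concern the preprint [4]; we have not compared its statements with those of the later article [5].

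Non-convergence to unstable points was studied by Pemantle [7], Brandière and Duflo [8], Benaïm [9] and Tarrès [10]. The closest result is that of Raimond and Tarrès [11], who correct [8] and work in much greater generality, through continuous time and stopping times. For a square-summable bias, (B) can be deduced from their Theorem 2.2.1. In that case our contribution is the proof. Avoidance through a random initial point, for general recursions under pathwise conditions on the noise, is treated by Qiu, Ma, Milzarek and Zhang [12].

The contributions of this paper are the following.

- Assertion (A) is proved in full from a single identity. Distinct eigenvalues are not needed for convergence.
- Assertion (B) is **false as stated** (Proposition 4), so it cannot be proved without a further assumption.
- Assertion (B) is proved for a small bias (assumption H4b or H4c below). The non-convergence argument is proved here in a few lines, without stopping times.
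- The conclusion of (B) is proved with no condition on the noise level and no further condition on the bias, for invertible updates and a diffuse independent start (assumption H5).

Several ideas are borrowed. The monotone quantities of Part 2 of the proof are classical for the limiting differential equation; see Brockett [13]. A one-sided inequality for the distance to the stable set appears in [7, 9], and Lévy's zero-one law is a usual last step there. Lemma 2 is related to results on atoms of martingale series, such as those of Lai and Wei [14]. Restarting from $V_1$ at a late time comes from [4, Theorem 7], where there is no martingale term. The reduction by exterior powers is also taken from [4].

Section 2 contains the theorem, the counterexample and the case of several eigenvectors. Section 3 applies them to principal component analysis (PCA).

## 2 Convergence of the normed process

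### 2.1 Almost sure convergence

The basic assumptions are the following.

**(H1)** $B$ is $Q$-symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $V_1,\dots,V_p$.

**(H2)** $B_n=B+D_n+R_n$, where $D_n$ and $R_n$ are $T_{n+1}$-measurable, $E[D_n|T_n]=0$, $\|D_n\|\le b$ for a constant $b$, and $\sum a_n\|R_n\|<\infty$ a.s.

**(H3)** The $a_n$ are positive numbers with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

The assumptions of [4, Theorem 1] imply these, with $R_n=E[B_n|T_n]-B$. Write $L=\lim U_n$, whose existence is part of the theorem, and $\sigma_N^2=\sum_{n\ge N}a_n^2$. The next assumptions serve to identify $L$.

**(H4a)** $u_n=E[\langle B_nX_n,V_1\rangle^2|T_n]$ satisfies $\liminf u_n>0$ a.s. on $\{L<\lambda_1\}$.

**(H4b)** $R_n$ is $T_n$-measurable, and $\beta_N=\sigma_N^{-1}\sum_{n\ge N}a_n\|R_n\|\to0$ in probability.

**(H5)** Every $I+a_nB_n$ is invertible, $X_1$ is independent of $(B_n)$, and $P(X_1\in H)=0$ for every proper linear subspace $H$.

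H4a is the condition in (B), and H4b is the added one. It is the in-probability form of condition (2.6) of [11]. By the Cauchy–Schwarz inequality, $\beta_N\to0$ whenever $\sum\|R_n\|^2<\infty$ a.s., and in particular when there is no bias.

**Theorem 1.** *Assume H1, H2 and H3.*

*1) Almost surely, $X_n$ converges to a unit eigenvector of $B$, $U_n$ converges to its eigenvalue $L$, $\sum a_n|L-U_n|<\infty$, and $\sum a_n(L-W_n)$ converges.*

*2) Under H4a and H4b, $L=\lambda_1$ a.s.*

*3) Under H5, $L=\lambda_1$ a.s.*

When the eigenvalues are distinct, the limit on $\{L=\lambda_j\}$ is $V_j$ or $-V_j$. Thus assertion 1 contains (A).

Call $(\eta_n)$ a *bounded noise* if $\eta_n$ is $T_{n+1}$-measurable, $E[\eta_n|T_n]=0$ and $|\eta_n|\le K$ for a constant $K$. Let $w_n>0$ be numbers with $\tau_N^2=\sum_{n\ge N}w_n^2<\infty$. We use three textbook facts [15].

- The series $\sum w_n\eta_n$ converges a.s. and in $L^2$ (martingale convergence).
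- $P(|\sum_{n\ge N}w_n\eta_n|>t\tau_N)\le2e^{-t^2/(2K^2)}$ for $t>0$ (Azuma–Hoeffding).
- $P(G|T_N)\to1_G$ a.s. for $G\in T_\infty=\sigma(\bigcup T_n)$ (Lévy).

**Lemma 2.** *With this notation, let $G\in T_\infty$ and*

$$\zeta_N=\frac1{\tau_N}\sum_{n\ge N}w_n\eta_n,\qquad v_N=\frac1{\tau_N^2}\sum_{n\ge N}w_n^2E[\eta_n^2|T_n].$$

*If $1_G\zeta_N^+\to0$ in probability along a sequence $N\to\infty$, then $1_Gv_N\to0$ in probability along that sequence.*

**Proof.** Let $g_N=P(G|T_N)$, so that $g_N\to1_G$. By Azuma–Hoeffding, $E|\zeta_N|^3$ is bounded. Hence $g_N\zeta_N^+$ tends to $0$ in probability and, by uniform integrability, in $L^1$. Orthogonality of martingale increments, the Cauchy–Schwarz inequality and $E[g_N\zeta_N]=0$ give in turn

$$E[g_Nv_N]^2=E[g_N\zeta_N^2]^2\le E[g_N|\zeta_N|]\,E|\zeta_N|^3=2E[g_N\zeta_N^+]\,E|\zeta_N|^3\longrightarrow0 .$$

Since $g_N\to1$ on $G$, the result follows. ■

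**Proof of Theorem 1**

Put $x_n^j=\langle X_n,V_j\rangle$ and $e_n=a_n^2+a_n\|R_n\|$, so that $\sum e_n<\infty$ a.s. The constants $C$, and those implied by $O(\cdot)$, are non-random and depend only on $p$, $b$ and $\|B\|$.

*Part 1: expansion of one step*

For a unit vector $x$ and $h\ne-x$,

$$\frac{x+h}{\|x+h\|}=x+h-\langle x,h\rangle x+O\big(\min(\|h\|,\|h\|^2)\big).$$

This is Taylor's formula if $\|h\|\le1/2$, and is trivial otherwise. Take $x=X_n$ and $h=a_nB_nX_n$. Since $\|h\|\le Ca_n+a_n\|R_n\|$, the minimum is $O(e_n)$. Therefore $\|X_{n+1}-X_n\|^2\le4\min(1,\|h\|^2)=O(e_n)$, and

$$x_{n+1}^j=x_n^j+a_n(\lambda_j-U_n)x_n^j+a_n\varepsilon_n^j+O(e_n),\tag{1}$$

where $\varepsilon_n^j=\langle D_nX_n,V_j\rangle-\langle X_n,D_nX_n\rangle x_n^j$ is a bounded noise.

*Part 2: convergence (assertion 1)*

Let $S_n^k=\sum_{j\le k}(x_n^j)^2$. Square (1), sum over $j\le k$, and use $\lambda_j-U_n=\sum_l(\lambda_j-\lambda_l)(x_n^l)^2$. The terms with $l\le k$ cancel by antisymmetry, which leaves

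$$S_{n+1}^k-S_n^k=2a_n\sum_{j\le k<l}(\lambda_j-\lambda_l)(x_n^jx_n^l)^2+a_n\xi_n^k+O(e_n),\tag{2}$$

with the bounded noise $\xi_n^k=2\sum_{j\le k}x_n^j\varepsilon_n^j$.

The first term on the right is non-negative, the last two form a.s. convergent series, and $0\le S_n^k\le1$. So, a.s., every $S_n^k$ converges and

$$\sum_na_n(x_n^jx_n^l)^2<\infty\quad\text{whenever }\lambda_j\ne\lambda_l .\tag{3}$$

Each $|x_n^j|$ therefore converges. Since $X_{n+1}-X_n\to0$, $X_n$ converges to a unit vector.

Choose $j$ with $\lim x_n^j\ne0$ and set $L=\lambda_j$. If $\lambda_l\ne L$, then (3) gives $\sum a_n(x_n^l)^2<\infty$, so $x_n^l\to0$ by H3. Thus the limit is an eigenvector for $L$, $U_n\to L$, and

$$\sum_na_n|L-U_n|\le\sum_l|L-\lambda_l|\sum_na_n(x_n^l)^2<\infty .$$

Finally, $W_n-U_n$ is a bounded noise plus $O(\|R_n\|)$, so $\sum a_n(W_n-U_n)$ converges.

*Part 3: the limit under a small bias (assertion 2)*

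Let $G=\{L<\lambda_1\}$, on which $x_n^1\to0$. Let $s_n=1$ if $x_n^1\ge0$ and $s_n=-1$ otherwise. Then $\eta_n=s_n\varepsilon_n^1$ is a bounded noise. Multiplying (1) for $j=1$ by $s_n$ gives

$$|x_{n+1}^1|\ge\big(1+a_n(\lambda_1-U_n)\big)|x_n^1|+a_n\eta_n-Ce_n .\tag{4}$$

Since $U_n\le\lambda_1$, summing over $n\ge N$ yields $\sum_{n\ge N}a_n\eta_n\le C\sum_{n\ge N}e_n$ on $G$. In the notation of Lemma 2 with $w_n=a_n$, this says that $\zeta_N\le C(\sigma_N+\beta_N)$ on $G$. By H4b and the lemma, $1_Gv_N\to0$ in probability.

On the other hand, $\langle B_nX_n,V_1\rangle=\varepsilon_n^1+O(|x_n^1|+\|R_n\|)$, so

$$u_n\le C\big(E[\eta_n^2|T_n]+(x_n^1)^2+\|R_n\|^2\big).$$

Average over $n\ge N$ with weights $a_n^2/\sigma_N^2$, bounding the sum of the $a_n^2\|R_n\|^2$ by the square of the sum of the $a_n\|R_n\|$:

$$\inf_{n\ge N}u_n\le C\Big(v_N+\sup_{n\ge N}(x_n^1)^2+\beta_N^2\Big).\tag{5}$$

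Hence $\liminf u_n=0$ a.s. on $G$, and H4a forces $P(G)=0$.

*Part 4: the limit under a diffuse start (assertion 3)*

Let $\Phi_n=(I+a_{n-1}B_{n-1})\cdots(I+a_1B_1)$ and $t_n=a_1+\dots+a_{n-1}$. For large $n$,

$$\log\frac{\|\Phi_{n+1}X_1\|}{\|\Phi_nX_1\|}=\log\|X_n+a_nB_nX_n\|=a_nW_n+O(e_n).$$

By assertion 1, it follows that a.s.

$$e^{-Lt_n}\|\Phi_nX_1\|\ \text{ has a finite nonzero limit.}\tag{6}$$

So $L<\lambda_1$ exactly when $X_1$ belongs to the linear subspace

$$H=\{x:\ e^{-\lambda_1t_n}\Phi_nx\to0\}.$$

This subspace depends only on $(B_n)$. By H5 and Fubini's theorem, it suffices to prove that $H\ne\mathbb R^p$ a.s.

Start the process afresh from $V_1$ at time $N$. Parts 1 and 2 apply to it with the same constants, and (2) with $k=1$ gives

$$\lim_n(x_n^1)^2\ge1+\sum_{n\ge N}a_n\xi_n^1-C\sum_{n\ge N}e_n .$$

The martingale sum has variance $O(\sigma_N^2)$, so the right side tends to $1$ in probability as $N\to\infty$. When it is positive, the restarted process has limiting eigenvalue $\lambda_1$. Then (6), applied to that process, shows that $\Phi_N^{-1}V_1\notin H$. Letting $N\to\infty$ gives $P(H=\mathbb R^p)=0$. ■

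**Remark 3.** Theorem 1 also contains the first assertion of [4, Theorem 5], whose assumptions imply H2. It contains [4, Theorem 7] as well: take $D_n=0$ and $R_n=B_n-B$ in assertion 3. In that case $|W_n-U_n|\le\|R_n\|$, so both series converge absolutely. Moreover (6) gives the convergence of $\Phi_nX_1/\prod_{k<n}(1+\lambda_1a_k)$, since $\lambda_1\ge0$ there.

### 2.2 The role of the bias

**Proposition 4.** *There are symmetric $2\times2$ matrices $B_n$ satisfying all the assumptions of [4, Theorem 1], including the condition in (B), for which $X_n\to V_2$ a.s. In this example $E[B_n|T_n]\to B$ a.s., $E\|R_n\|=O(\sqrt{a_n})$ and $E\beta_N=O(1)$.*

**Proof.** Take $Q=I$, $B=\operatorname{diag}(1,0)$, $a_n=1/n$ and $X_1=V_2=(0,1)'$. Being constant, $X_1$ is independent of $(B_n)$. Let $\theta_1,\theta_2,\dots$ be independent fair signs and $T_n=\sigma(\theta_1,\dots,\theta_{n-1})$. Define $y_1=0$ and

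$$y_{n+1}=\frac{\theta_1+\dots+\theta_n}{n},\qquad c_n=\theta_n-2y_n,\qquad B_n=\begin{pmatrix}1&c_n\\c_n&-c_ny_n\end{pmatrix}.$$

Then $B_n(y_n,1)'=(\theta_n-y_n,0)'$ and $y_{n+1}=y_n+a_n(\theta_n-y_n)$. Thus $(I+a_nB_n)(y_n,1)'=(y_{n+1},1)'$, and by the law of large numbers

$$X_n=\frac{(y_n,1)'}{\sqrt{1+y_n^2}}\longrightarrow V_2\quad\text{a.s.}$$

It remains to check the assumptions. We have $\|B_n\|\le6$ and

$$R_n=E[B_n|T_n]-B=\begin{pmatrix}0&-2y_n\\-2y_n&2y_n^2\end{pmatrix},\qquad\|R_n\|\le4|y_n| .$$

So $R_n\to0$ a.s. and $E\|R_n\|\le4/\sqrt{n-1}$ for $n\ge2$. This gives $E\sum a_n\|R_n\|<\infty$ and $E\beta_N=O(1)$. Lastly, for every $n$,

$$u_n=\frac{E[(\theta_n-y_n)^2|T_n]}{1+y_n^2}=1 .\qquad■$$

The gap in [4] is in Part 5 of the proof of its Theorem 1. The quoted lemma requires a noise, but is applied to a sequence that is not conditionally centred. In the example, the neglected conditional mean turns repulsion from $V_2$ into attraction.

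If $\theta_1$ is replaced by $0$ and $B_1$ by $\operatorname{diag}(-1,0)$, the process is sent to $\pm V_2$ at time $2$ and is trapped in the same way. So (B) can also fail with $X_1$ uniform on the circle, and invertibility cannot be dropped from H5.

The example shows that "tends to $0$" cannot be weakened to "is bounded" in H4b. It also shows that $o$ cannot be weakened to $O$ in the following alternative assumption.

**(H4c)** $R_n$ is $T_n$-measurable and $E\|R_n\|=o(\sqrt{a_n})$.

For comparison, [11, Proposition 2.2.2] allows a bias $O(a_n^\nu)$ with $\nu>1/2$.

**Proposition 5.** *Assertion 2 of Theorem 1 holds with H4c in place of H4b.*

**Proof.** Choose $\kappa>0$ smaller than every positive difference $\lambda_1-\lambda_j$. Put $\pi_n=\prod_{k<n}(1+\kappa a_k)$ and $w_n=a_n/\pi_{n+1}$, and redefine $\beta_N=\tau_N^{-1}\sum_{n\ge N}w_n\|R_n\|$.

On $G$ we have $\lambda_1-U_n\ge\kappa$ for large $n$. Divide (4) by $\pi_{n+1}$ and sum. Since $\sum_{n\ge N}w_na_n\le\tau_N\sigma_N$, we again get $\zeta_N\le C(\sigma_N+\beta_N)$ on $G$ for large $N$. Inequality (5) also holds, with the weights $w_n^2/\tau_N^2$. So Part 3 applies as soon as $E\beta_N\to0$ along a subsequence. By H4c, it is enough that $\tau_N^{-1}\sum_{n\ge N}w_n\sqrt{a_n}$ be bounded along a subsequence.

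Set $\mu_N=\pi_N\sum_{n\ge N}w_na_n$ and $\nu_N=\pi_N^2\tau_N^2$, so that $0<\nu_N\le\mu_N\le\sigma_N^2$. The sum $\sum_{n\ge N}w_n$ telescopes to $1/(\kappa\pi_N)$, and the Cauchy–Schwarz inequality gives

$$\Big(\tau_N^{-1}\sum_{n\ge N}w_n\sqrt{a_n}\Big)^2\le\frac{\mu_N}{\kappa\nu_N}.$$

Now $\mu_{N+1}=(1+\kappa a_N)\mu_N-a_N^2$ and $\nu_{N+1}=(1+\kappa a_N)^2\nu_N-a_N^2$. Hence $\mu_N-\nu_N$ has increment $\kappa a_N\big(\mu_N-(2+\kappa a_N)\nu_N\big)$. If $\mu_N\ge3\nu_N$ for all large $N$, then $\mu_N-\nu_N$ is eventually positive and non-decreasing, although it tends to $0$. So $\mu_N<3\nu_N$ infinitely often. ■

### 2.3 Estimation of several eigenvectors

Let $(X_1^1,\dots,X_1^r)$ be a $T_1$-measurable orthonormal family. Let $(X_{n+1}^1,\dots,X_{n+1}^r)$ be the Gram–Schmidt orthonormalization of the vectors $(I+a_nB_n)X_n^i$, which are assumed linearly independent.

**Corollary 6.** *Assume H1, H2, H3, and that the eigenvalues of $B$ are distinct.*

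*1) Almost surely, each $X_n^i$ converges to a unit eigenvector, with eigenvalue $L_i$ say. The series $\sum a_n|L_i-\langle X_n^i,BX_n^i\rangle|$ and $\sum a_n(L_i-\langle X_n^i,B_nX_n^i\rangle)$ converge.*

*2) Suppose that $\|B_n\|$ is bounded by a constant, that H4b or H4c holds, and that for each $i$, $\liminf E[\langle B_nX_n^i,V_i\rangle^2|T_n]>0$ a.s. on $\{L_i<\lambda_i\}$. Then $L_i=\lambda_i$ a.s. for all $i$.*

*3) The same conclusion holds if every $I+a_nB_n$ is invertible and the initial family is the orthonormalization of $r$ vectors that have a joint density and are jointly independent of $(B_n)$.*

**Proof.** For a matrix $A$, let $A^{[i]}$ act on the exterior power $\bigwedge^i\mathbb R^p$ by

$$A^{[i]}(z_1\wedge\dots\wedge z_i)=\sum_kz_1\wedge\dots\wedge Az_k\wedge\dots\wedge z_i .$$

The operator $B^{[i]}$ is symmetric, with eigenvectors $V_{j_1}\wedge\dots\wedge V_{j_i}$ and eigenvalues $\lambda_{j_1}+\dots+\lambda_{j_i}$. These may coincide, which H1 allows.

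Define $A_n$ by $I+a_nA_n=\bigwedge^i(I+a_nB_n)$. Then $P_n^i=X_n^1\wedge\dots\wedge X_n^i$ is the normed process driven by $A_n$. As long as $a_n\|B_n\|$ is bounded, $A_n=B_n^{[i]}+O(a_n\|B_n\|^2)$. Since $\sum a_n^2\|B_n\|^2<\infty$ a.s., H2 holds for $A_n$ with noise $D_n^{[i]}$.

1) By Theorem 1, $P_n^i$ converges to an eigenvector of $B^{[i]}$. Being a limit of decomposable unit vectors, it represents an $i$-dimensional subspace $F_i$. This subspace is $B$-invariant, because $\bigwedge^ie^{tB}=e^{tB^{[i]}}$. The identity $\langle X_n^i,z\rangle=\langle P_n^i,P_n^{i-1}\wedge z\rangle$, with $P_n^0=1$, shows that $X_n^i$ converges. Its limit spans the invariant line $F_i\cap F_{i-1}^\perp$, so it is an eigenvector.

Next, $\langle P_n^i,B^{[i]}P_n^i\rangle=\sum_{k\le i}\langle X_n^k,BX_n^k\rangle$. Subtracting the absolutely convergent series given by Theorem 1 for $i$ and $i-1$ yields the first series. The second follows as at the end of Part 2.

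2) Here $A_n$ is bounded and $E[A_n|T_n]-B^{[i]}=O(\|R_n\|+a_n)$. So this bias satisfies H2 and inherits H4b or H4c. Suppose inductively that $L_k=\lambda_k$ a.s. for $k<i$, so that $L_i\le\lambda_i$. On $\{L_i<\lambda_i\}$, the first $i$ coordinates of $X_n^i$ tend to $0$. Expanding the determinants gives

$$|\langle A_nP_n^i,V_1\wedge\dots\wedge V_i\rangle|=|\langle B_nX_n^i,V_i\rangle|+\delta_n,$$

where $|\delta_n|$ is bounded by a $T_n$-measurable quantity tending to $0$ on this event. So H4a holds for $P_n^i$, and Theorem 1 or Proposition 5 gives $L_i=\lambda_i$.

3) A nonzero linear form evaluated at $z_1\wedge\dots\wedge z_i$ is a nonzero polynomial, so it vanishes only on a Lebesgue null set. Thus H5 holds for $P_n^i$, and $L_1+\dots+L_i=\lambda_1+\dots+\lambda_i$ for every $i$. ■

## 3 Application to online principal component analysis

Let $Z$ be a bounded random vector with mean $\theta$ and covariance $\Sigma$. Let $M$ be the metric of the PCA, take $Q=I$, and suppose that $B=M^{1/2}\Sigma M^{1/2}$ has distinct eigenvalues. At step $n$ we observe $m_n\ge1$ new independent copies $Z_{ni}$ of $Z$. Let $\bar Z_{n-1}$ and $M_{n-1}$ be the empirical mean and an estimate of $M$, both computed from earlier data, with $\bar Z_0=0$. The mini-batch process of [4, Section 3.1] uses

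$$B_n=M_{n-1}^{1/2}\Big(\frac1{m_n}\sum_{i=1}^{m_n}Z_{ni}Z_{ni}'-\bar Z_{n-1}\bar Z_{n-1}'\Big)M_{n-1}^{1/2}.$$

**Corollary 7.** *Assume H3 and $\sum a_n/\sqrt n<\infty$. Suppose that $\|M_n\|$ is bounded by a constant, that $\sum a_n\|M_{n-1}^{1/2}-M^{1/2}\|<\infty$ a.s., and that $a_n\|B_n\|<1$ for all $n$. If the initial family is the orthonormalization of $r$ vectors with a joint density, independent of the data, then each $X_n^i$ converges a.s. to $V_i$ or $-V_i$.*

**Proof.** The $B_n$ are uniformly bounded, and $R_n=E[B_n|T_n]-B$ satisfies

$$\|R_n\|=O\big(\|\bar Z_{n-1}-\theta\|+\|M_{n-1}^{1/2}-M^{1/2}\|\big).$$

Since $E\|\bar Z_{n-1}-\theta\|=O(n^{-1/2})$, H2 holds. The updates are invertible, so assertion 3 of Corollary 6 applies. ■

If $na_n\to\infty$ and $E\|M_n^{1/2}-M^{1/2}\|=O(n^{-1/2})$, then H4c also holds. Assertion 2 of Corollary 6 then allows any start, subject to its condition on the noise. For $a_n=c/n$ and a deterministic start, the bias can be of the same order as in Proposition 4, and we make no claim.

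## 4 Conclusion

Under H1–H3, convergence of the normed process to an eigenvector follows from identity (2). A summable bias and non-degenerate noise do not suffice to make that eigenvector the leading one, contrary to the second assertion of [4, Theorem 1]. The conclusion is restored by adding a smallness condition on the bias. It also holds, without non-degenerate noise, for invertible updates and a diffuse independent start.
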